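# Semantic Bootstrapping: How Much the First Rounds Reveal About Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semantic bootstrapping extracts *isA* pairs in rounds. Wu, Li, Wang, and Zhu analyzed it in a model where the valid items of a list come first and each round advances the list to a uniformly random boundary. They concluded that logarithmically many rounds suffice and that the first two rounds essentially fix the final precision. We determine how far these conclusions can be taken in that model, when every unfinished list advances in every round. The bound on rounds is optimal up to an additive doubly logarithmic term. The bound on precision fails: the error rate of the non-seed pairs can approach the square root of the error rate of round 2, and it never exceeds that square root. Our main result is that the expected numbers of valid and invalid pairs in the first $k+1$ rounds determine the final precision to within $\Theta(3^{-k})$ in the worst case. We give an explicit estimator and a matching pair of corpora. In the limit of long lists, we find the corresponding exponential rate for arbitrary boundary distributions.

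**Index Terms**—Information extraction, semantic bootstrapping, lower bound, extrapolation

## 1 Introduction

A bootstrapping extractor uses what it has learned to decide what to extract next. In *semantic bootstrapping*, the method behind Probase [2], the patterns stay fixed, and the counts of known pairs decide how much of each list in the corpus to accept. Later rounds tend to be less accurate than earlier ones. It is therefore important to know what good early rounds imply about the final result.

Wu et al. [1] gave an optimistic answer. Let $\Delta_j$ be the multiset of pairs extracted in round $j$, and let $P_j$ be its precision. Let $\Gamma$ be the final output, and let $P$ be its precision. Assuming that the boundary of a list advances uniformly at random, they bounded the number of rounds by $O(\log|\Gamma|)$. They also expressed $P$ through the first two rounds and deduced

$$P\ge \frac{2}{2+\alpha}P_2,\qquad \alpha=\frac{|\Delta_1|}{|\Delta_2|}. \tag{1}$$

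However, a uniform boundary does not give (1).

**Example 1 (Errors Arrive Late).** Let every sentence list ten sub-concepts, of which the first eight are valid. Round 1 extracts the first one. Round 2 extracts between one and nine more, each number being equally likely. On average this gives five pairs and $(1+2)/9=1/3$ errors. Hence $\alpha=1/5$ and $P_2=14/15$, and (1) predicts $P\ge 28/33>0.84$. When the lists are exhausted, $P=0.8$.

The cause is Equation (29) of [1], which takes the number of *valid* pairs extracted from a sentence to be uniform as well. This is an additional assumption, and it conflicts with the observation in [1] that valid items precede invalid ones.

In this paper, we find the best guarantees available in this model, which is stated in Section 2.

- For independent sentences with $N$ pairs left after round 1, the largest expected number of rounds is $\log_2N-\frac12\log_2\log_2N+O(1)$ (Theorem 1).
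- If $P_1\ge P_2$, the optimal two-round guarantee tends to $1-\sqrt{1-P_2}$ as $\alpha\to0$ (Theorem 2). A second round with 99 percent precision then certifies 90 percent and no more.
- The expected totals of the first $k+1$ rounds determine $P$ with worst-case error $\Theta(3^{-k})$ (Theorem 3). So no fixed number of rounds determines $P$. Even so, one can do exponentially better than the error of order $2^{-k}$ made by ignoring the pairs not yet extracted.
- For long lists with another boundary distribution, the constant $3$ is replaced by a number read off from a conformal map (Theorem 4).

## 2 Semantic Bootstrapping

### 2.1 Problem Formulation

A sentence $s$ consists of a super-concept and an ordered list of candidate sub-concepts. In each round, Algorithm 1 of [1] selects a *boundary* in the list and extracts all pairs up to it. Pairs are counted with multiplicity.

Round 1 produces an arbitrary fixed multiset $\Delta_1$ of *seeds*. The pairs that will be extracted later are *pending*. Let $\ell_s$ be the number of pending pairs of $s$ after round 1. Sums over $s$ range over the sentences with $\ell_s\ge1$, and we assume that there is at least one. We call round $j+1$ *step* $j$.

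**Assumption A.** *The invalid pending pairs of $s$ are the last $m_s$ ones, for some $0\le m_s\le\ell_s$.*

**Assumption B.** *In each step, a sentence with $r\ge1$ pending pairs yields its next $U$ pairs, where $U$ is uniform on $\{1,\dots,r\}$ given the past.*

Assumption A is Property 3 of [1], taken to hold exactly. Assumption B is Assumption 2 of [1] with the "chance of success" set to 1, as it is in the derivation of (1).

As in [1], we work with expected counts. Table 1 lists the notation. The final precision $P$ is not random, because every pending pair is eventually extracted.

TABLE 1. Notation

| Notation | Description |
|---|---|
| $N$ | The number of non-seed pairs, $\sum_s\ell_s$ |
| $\eta$ | Their error rate, $\sum_s m_s/N$ |
| $C_j,\ E_j$ | The expected numbers of valid and invalid pairs in step $j$ |
| $D_j$ | The expected yield of step $j$, $C_j+E_j$ |
| $P_{j+1}$ | The precision of step $j$, $C_j/D_j$ |
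| $\alpha$ | The number of seeds divided by $D_1$ |

The *$k$-audit* of a corpus consists of the numbers of valid and invalid seeds together with $C_1,E_1,\dots,C_k,E_k$. It corresponds to the first $k+1$ rows of Table 5 in [1].

**Remark 1.** The actual algorithm can behave as Assumption B prescribes. Use one super-concept and the rule of [1, Example 4], under which any sub-concept already extracted is eligible as a boundary.

Draw the boundaries of each sentence in advance. At the boundary of step $j$, place a shared marker $a_j$ if the position is valid, and a shared marker $b_j$ if it is not. Fill the other positions with sub-concepts that occur nowhere else, and put one more such item in front as the seed. Add the lists $(a_1)$ and $(b_1)$. For $1\le j<\max_s\ell_s$, add $(*,a_{j+1},a_j)$ and $(*,b_{j+1},b_j)$, where each $*$ is new.

By induction, $a_j$ and $b_j$ first enter $\Gamma$ in round $j$, so the algorithm follows the drawn boundaries. The added lists do not obey Assumption B, but their number does not grow with the number of sentences.

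### 2.2 A Basic Property

For integers $2\le a\le b$, define

$$\Phi_{a,b}(w)=\prod_{n=a}^{b-1}\Big(1-\frac wn\Big),\qquad \Phi_b=\Phi_{2,b}.$$

An empty product is 1. Whenever $z$ and $w$ appear together, $w=2-z$.

Consider a sentence with $\ell$ pending pairs, numbered from the *end* of the list. Let $T_r$ be the step in which pair $r$ is extracted.

**Lemma 1.** *$T_r-1$ is a sum of independent Bernoulli variables with means $1/(j+1)$, $r\le j<\ell$. Moreover, for $0\le u\le v\le\ell$,*

$$\sum_{r=u+1}^{v}\mathbb E\,z^{T_r}=(\ell+1)\,\frac zw\,\big(\Phi_{v+2,\ell+2}(w)-\Phi_{u+2,\ell+2}(w)\big). \tag{2}$$

**Proof.** Fix $j<\ell$. When the number of pending pairs first falls to $j$ or below, it is uniform on $\{0,\dots,j\}$, whatever values it took before. So it equals $j$ at some time with probability $1/(j+1)$, independently for different $j$. The first claim follows because $T_r$ counts the visited values that are at least $r$.

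Hence $\mathbb E z^{T_r}=zQ_r$, where $Q_r=\prod_{j=r}^{\ell-1}\frac{j+z}{j+1}$. Since $rQ_{r-1}=(r-1+z)Q_r$, we have

$$wQ_r=(r+1)Q_r-rQ_{r-1}.$$

Sum over $r$ and use $(r+1)Q_r=(\ell+1)\Phi_{r+2,\ell+2}(w)$. □

Taking the coefficient of $z$ in (2) gives

$$D_1=\frac12\sum_s(\ell_s+1),\qquad E_1=\frac12\sum_s\frac{m_s(m_s+1)}{\ell_s}. \tag{3}$$

## 3 Efficiency

In its most favorable limit, Theorem 1 of [1] gives $\log_2|\Gamma|+O(1)$ rounds. In this section, we show that even the leading constant cannot be improved.

We use the local limit theorem for a sum $X$ of independent Bernoulli variables with mean $\mu$ and variance $v>0$ (see [3]). It states that for every integer $t$,

$$\Pr[X=t]=(2\pi v)^{-1/2}e^{-(t-\mu)^2/(2v)}+O(1/v), \tag{4}$$

with an absolute implied constant.

**Theorem 1.** *Suppose that Assumption B holds and that the sentences evolve independently. The largest expected number of rounds over corpora with $N\ge2$ pending pairs is*

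$$\log_2N-\tfrac12\log_2\log_2N+O(1).$$

**Proof.** A sentence with $\ell$ pending pairs finishes in step $T_1$. By Lemma 1, $\mathbb E2^{T_1}=\ell+1$. Reweighting the distribution of $T_1$ by $2^{T_1}$ gives

$$\Pr[T_1=t]=(\ell+1)2^{-t}\Pr[X=t], \tag{5}$$

where $X-1$ is a sum of independent Bernoulli variables with means $2/(j+2)$, $1\le j<\ell$. Thus $X$ has mean $\mu=2\ln\ell+O(1)$ and variance $\mu-O(1)$.

We have $\Pr[X=t]=O(t^{-1/2})$ uniformly in $\ell$. This follows from (4) if $\mu\ge t/2$, and from Chebyshev's inequality otherwise. Let $R$ be the number of steps. By (5) and a union bound,

$$\Pr[R\ge t]=O(N2^{-t}t^{-1/2}).$$

We may assume that $N$ is large. Put $t_0=\lfloor\log_2N-\frac12\log_2\log_2N\rfloor$, so that $N2^{-t_0}t_0^{-1/2}=\Theta(1)$. Summing over $t>t_0$ gives $\mathbb ER\le t_0+O(1)$.

For the lower bound, take $\ell=\lceil e^{t_0/2}\rceil=o(N)$. Use $\lfloor N/\ell\rfloor$ sentences with $\ell$ pending pairs, and put any remaining pairs in one more sentence. Then $\mu=t_0+O(1)$. For integers $0\le d\le\sqrt{t_0}$, (4) and (5) give $\Pr[T_1=t_0-d]=\Omega(2^d\ell/N)$. By independence,

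$$\Pr[R<t_0-d]\le \exp(-c2^d)$$

for an absolute $c>0$. For larger $d$, use the bound at $d=\lfloor\sqrt{t_0}\rfloor$. Summing over $0\le d<t_0$ gives $\mathbb ER\ge t_0-O(1)$. □

## 4 Precision

We first settle the case of two rounds. For more rounds, (2) turns the problem into one about the polynomials $\Phi_{a,b}$. The audit reveals derivatives at $w=2$, whereas the final counts are values at $w=1$. We prove one lemma on how well such a value can be predicted and one on how well it can be hidden, and we then combine them.

### 4.1 The First Two Rounds

**Theorem 2.** *Under Assumptions A and B, $\eta\le\sqrt{1-P_2}$. If also $P_1\ge P_2$, then*

$$P\ge\frac{\alpha P_1+2\big(1-\sqrt{1-P_2}\big)}{\alpha+2}. \tag{6}$$

*For any $\alpha>0$ and $0\le P_2\le P_1\le1$, there are corpora whose parameters tend to these values and for which both inequalities tend to equalities.*

**Proof.** For integers $\ell\ge1$ and $0\le m\le\ell$, we claim that

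$$(\ell-1)\eta^2-2m\eta+\frac{m(m+1)}{\ell}\ge0. \tag{7}$$

If $m=\ell$, the left side is $(1-\eta)(\ell+1-(\ell-1)\eta)\ge0$. If $m=0$, the claim is immediate. If $0<m<\ell$, the left side is a convex quadratic in $\eta$ with discriminant $4m(m+1-\ell)/\ell\le0$.

Sum (7) over the sentences. Using $\sum_sm_s=\eta N$ and (3), we obtain $E_1\ge\eta^2D_1$, that is, $\eta^2\le1-P_2$.

Next, let $\omega=N/D_1$ and $\theta=1-\sqrt{1-P_2}$. Then

$$P=\frac{\alpha P_1+\omega(1-\eta)}{\alpha+\omega}\ge\frac{\alpha P_1+\omega\theta}{\alpha+\omega}.$$

Since $\theta\le P_2\le P_1$, the last expression is nonincreasing in $\omega$. As $\omega\le2$ by (3), this proves (6).

For sharpness, give every sentence $\ell$ pending pairs, of which $\lfloor\ell\sqrt{1-P_2}\rfloor$ are invalid, and choose the seeds to approximate $\alpha$ and $P_1$. As $\ell\to\infty$, (3) shows that $E_1/D_1\to1-P_2$ and $\omega\to2$. □

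**Remark 2.** A fixed number of further rounds does not improve the exponent $1/2$. Consider the corpora just constructed, with limiting error rate $0<\eta<1$. Near $w=2$, we have $\Phi_{m+2,\ell+2}(w)\to\eta^w$ and $\Phi_{\ell+2}(w)\to0$ uniformly. Thus (2) gives

$$\frac{D_j}{N}\to2^{-j},\qquad 1-P_{j+1}\to\eta^2\sum_{n<j}\frac{(2\ln(1/\eta))^n}{n!}.$$

For fixed $j$, the second limit is $\eta^{2-o(1)}$ as $\eta\to0$. For fixed $\eta$, it tends to 1 as $j\to\infty$. Consequently, the precision of everything extracted in the first $k$ steps overestimates $1-\eta$ by $\Theta(2^{-k})$.

### 4.2 Predicting the Later Rounds

Fix $k\ge1$. In this subsection and the next, implied constants are absolute, and

$$J=\lceil\sqrt k\,\rceil+2,\qquad B(w)=\frac{2-w}{2+w},\qquad g(w)=\prod_{n=2}^{J}\Big(1+\frac wn\Big).$$

The function $B$ has modulus 1 on the imaginary axis, and $B(1)=1/3$. This is the source of the rate. The factor $g$ accounts for short lists. Note that $g(1)=(J+1)/2$.

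**Lemma 2.** *There is a real linear combination $\Lambda_kF$ of $F(2),F'(2),\dots,F^{(k-1)}(2)$ such that, for all $2\le a\le b$,*

$$|\Phi_{a,b}(1)-\Lambda_k\Phi_{a,b}|=O(3^{-k}).$$

**Proof.** Let

$$M(w)=\frac{\exp\big(w^2/(2J)-5w\big)}{g(w)},\qquad \kappa(w)=\frac{4w}{(w-1)(w+1)^2},$$

and define

$$\Lambda_kF=-\frac{3^{-k}}{M(1)}\operatorname*{Res}_{w=2}\big(FMB^{-k}\kappa\big). \tag{8}$$

The pole of $B^{-k}$ has order $k$, so $\Lambda_k$ has the required form.

Write $\Phi=\Phi_{a,b}$, and let $H$ be the half-disc $\{\operatorname{Re}w\ge0,\ |w|\le J\}$. The only poles of $\Phi MB^{-k}\kappa$ in $H$ are at 1 and 2, and $\kappa$ has residue 1 at $w=1$. Therefore

$$\Phi(1)-\Lambda_k\Phi=\frac{3^{-k}}{2\pi iM(1)}\oint_{\partial H}\Phi MB^{-k}\kappa\,dw.$$

Since $1/M(1)=O(\sqrt k)$, it suffices to show that the integral is $O(k^{-1/2})$.

*The arc.* Let $w\in H$ and $x=\operatorname{Re}w$. For $n\le J$, we have $\max(1,|1-w/n|)\le|1+w/n|$. For $n>J$, we have $|1-w/n|\le\exp(|w|^2/(2n^2))$. As $\sum_{n>J}n^{-2}\le1/J$, it follows that $|\Phi/g|\le\exp(|w|^2/(2J))$. Using $|w|^2+\operatorname{Re}(w^2)=2x^2$ and $x\le J$, we get

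$$|\Phi M|\le\exp(x^2/J-5x)\le e^{-4x}. \tag{9}$$

On the arc, $|2-w|^2\ge k$, so

$$|B|^{-2}=1+\frac{8x}{|2-w|^2}\le e^{8x/k}.$$

Thus the integrand has modulus at most $|\kappa|=O(J^{-2})$, and the arc contributes $O(1/J)$.

*The ends of the segment.* For $w=it$, (9) bounds the integrand by

$$|\kappa(it)|=4|t|(1+t^2)^{-3/2}.$$

Hence the range $|t|\ge\sqrt k/2$ contributes $O(k^{-1/2})$. The same bound finishes the proof when $k\le5$.

*The middle of the segment.* Let $k\ge6$. By conjugation, it suffices to treat $0<t\le\sqrt k/2$. In this range $4+t^2\le k$. At $w=it$, write $\Phi MB^{-k}=A(t)e^{i\psi(t)}$, where

$$A(t)=e^{-t^2/(2J)}\prod_{n=a}^{b-1}\Big(1+\frac{t^2}{n^2}\Big)^{1/2}\prod_{n=2}^{J}\Big(1+\frac{t^2}{n^2}\Big)^{-1/2},$$

$$\psi(t)=2k\arctan\frac t2-5t-\sum_{n=a}^{b-1}\arctan\frac tn-\sum_{n=2}^{J}\arctan\frac tn.$$

We have $A(0)=1$ and $A'/A\le-t/J+\sum_{n>J}t/n^2\le0$. So $A$ is monotone, with values in $(0,1]$.

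The second derivative of $\arctan(t/n)$ is $-2nt/(n^2+t^2)^2$, and

$$\sum_{n\ge2}\frac{2n}{(n^2+t^2)^2}\le\sum_{n\ge2}\Big(\frac1{n^2-n+t^2}-\frac1{n^2+n+t^2}\Big)=\frac1{2+t^2}\le\frac2{4+t^2}.$$

Consequently,

$$-\psi''(t)\ge\frac{8kt}{(4+t^2)^2}-\frac{4t}{4+t^2}\ge\frac{4kt}{(4+t^2)^2}. \tag{10}$$

We now use van der Corput's lemma [4, Ch. VIII, §1.2]. If $\psi$ is real and smooth with $|\psi''|\ge\lambda>0$ on an interval $I$, and $h$ is smooth, then

$$\Big|\int_Ih\,e^{i\psi}\,dt\Big|=O(\lambda^{-1/2})\Big(\sup_I|h|+\int_I|h'|\,dt\Big).$$

Apply this with $h(t)=A(t)\kappa(it)$ on each interval $I=[\tau,2\tau]$, where $\tau=2^{-n}\sqrt k$ and $n\ge2$. By (10), we may take $\lambda=k\tau/(4(1+\tau)^4)$. Since $A$ is monotone and $|\kappa'(it)|=O((1+t)^{-3})$, the last factor is $O(\tau/(1+\tau)^3)$. The interval therefore contributes

$$O\Big(k^{-1/2}\,\frac{\sqrt\tau}{1+\tau}\Big).$$

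These terms decrease geometrically on both sides of $\tau=1$, so their sum is $O(k^{-1/2})$. □

### 4.3 Hiding the Later Rounds

**Lemma 3.** *There is a nonzero finite combination $F=\sum_{b\ge2}c_b\Phi_b$ with rational coefficients such that $F(0)=0$, $F$ has a zero of order at least $k$ at $w=2$, and*

$$|F(1)|=\Omega(3^{-k})\sum_b|c_b|.$$

**Proof.** Consider the rational function

$$f(w)=B(w)^k\,g(w)\,\frac{w}{(2+w)^2}.$$

It has the required zeros, and $f(1)=3^{-k}(J+1)/18\ge 3^{-k}\sqrt k/18$. We expand $f$ in the $\Phi_b$ with $\sum_b|c_b|=O(\sqrt k)$, and then truncate the expansion.

*The terms with $b\le J$.* Let $p$ be the polynomial of degree at most $J-2$ that agrees with $f$ at $2,\dots,J$. Since $\binom{w-2}{d}=(-1)^d(d+1)\Phi_{d+2}(w)$, Newton's forward difference formula gives $p=\sum_{b=2}^Jc_b\Phi_b$ with

$$|c_{d+2}|\le(d+1)2^d\max_{2\le n\le J}|f(n)|.$$

For these $n$, we have $|B(n)|\le1-4/(J+2)$ and $g(n)\le\binom{2J}{J}\le4^J$. Hence

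$$\sum_{b\le J}|c_b|\le J\,8^Je^{-4k/(J+2)}=O(1), \tag{11}$$

because $J=\sqrt k+O(1)$ and $\ln8<4$.

*An integral for the remainder.* The zeros of $\Phi_{J+1}$ are $2,\dots,J$, and they are simple. So the rational function $(f-p)/\Phi_{J+1}$ has its only pole at $-2$. It also vanishes at infinity. By partial fractions,

$$\frac{f(w)-p(w)}{\Phi_{J+1}(w)}=\int_0^\infty\rho(x)e^{-wx}\,dx\qquad(\operatorname{Re}w>-2), \tag{12}$$

where $\rho(x)$ is a real polynomial times $e^{-2x}$.

Likewise, $p/\Phi_{J+1}=\sum_{n=2}^J\gamma_n/(n-w)$ for some real $\gamma_n$. Extend $\rho$ by setting $\rho(x)=\sum_n\gamma_ne^{nx}$ for $x<0$. Its Fourier transform is then

$$\int_{-\infty}^{\infty}\rho(x)e^{-itx}\,dx=\frac{f(it)}{\Phi_{J+1}(it)}=e^{i\chi(t)}\frac{it}{(2+it)^2},$$

where $\chi(t)=-2k\arctan(t/2)+2\sum_{n=2}^J\arctan(t/n)$.

As $|\chi'|\le k+J$, this transform has $L^2$ norm $O(1)$, and its derivative has $L^2$ norm $O(k)$. Plancherel's theorem gives $\int(1+x^2/k^2)\rho^2\,dx=O(1)$. By the Cauchy–Schwarz inequality,

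$$\int|\rho|\,dx\le O(1)\Big(\int\frac{dx}{1+x^2/k^2}\Big)^{1/2}=O(\sqrt k). \tag{13}$$

*The terms with $b>J$.* For $x>0$ and $d\ge0$, define the negative binomial probabilities

$$\beta_d(x)=\binom{J+d}{d}e^{-(J+1)x}(1-e^{-x})^d.$$

They are nonnegative, and their sum over $d$ is 1. We have

$$\binom{J+d}{d}\Phi_{J+1+d}(w)=\binom{J-w+d}{d}\Phi_{J+1}(w),$$

so the binomial series gives

$$\sum_{d\ge0}\beta_d(x)\Phi_{J+1+d}(w)=\Phi_{J+1}(w)e^{-wx}. \tag{14}$$

Set $c_{J+1+d}=\int_0^\infty\rho(x)\beta_d(x)\,dx$. By (11) and (13), $\sum_{b\ge2}|c_b|=O(\sqrt k)$.

On the disc $|w-2|\le2$, every $|\Phi_b|$ is at most 1. We may therefore integrate (14) against $\rho$ term by term. Together with (12), this shows that $f=\sum_bc_b\Phi_b$, with uniform convergence on that disc.

*Truncation.* As $n\to\infty$, the tail $\sum_{b>n}c_b\Phi_b$ tends to zero uniformly on the disc. So each of its derivatives at 2 also tends to zero. Replace the tail by the polynomial of degree at most $k$ that has the same value at 0 and the same derivatives of orders $0,\dots,k-1$ at 2. This polynomial is a combination of $\Phi_2,\dots,\Phi_{k+2}$ whose coefficients tend to zero.

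For large $n$, we obtain a finite real combination with the required zeros and the required inequality. The zeros impose homogeneous linear equations with rational coefficients on the $c_b$. Rational solutions are dense among the real ones, which completes the proof. □

### 4.4 Putting It Together

**Theorem 3.** *Under Assumptions A and B, there are absolute constants $c,K>0$ such that the following hold for every $k\ge1$.*

*(a) There is an explicit function $\hat P$ of the $k$-audit with $|\hat P-P|\le K3^{-k}$ on every corpus.*

*(b) There are two finite corpora with the same $k$-audit and the same list lengths whose final precisions differ by at least $c3^{-k}$.*

*Hence the least worst-case error of any estimate of $P$ from the $k$-audit is $\Theta(3^{-k})$.*

**Proof.** (a) Let $F_E(w)=w\sum_jE_jz^{j-1}$ and $F_C(w)=w\sum_jC_jz^{j-1}$. By Lemma 1,

$$F_E=\sum_s(\ell_s+1)\big(\Phi_{m_s+2,\ell_s+2}-\Phi_{2,\ell_s+2}\big),$$

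$$F_C=\sum_s(\ell_s+1)\big(\Phi_{\ell_s+2,\ell_s+2}-\Phi_{m_s+2,\ell_s+2}\big).$$

The values $F_E(1)$ and $F_C(1)$ are the numbers of invalid and valid non-seed pairs. The $k$-audit determines the derivatives of orders less than $k$ at $w=2$, and hence it determines $\Lambda_kF_E$ and $\Lambda_kF_C$. By Lemma 2 and (3), these approximate $F_E(1)$ and $F_C(1)$ to within $O(3^{-k}D_1)$.

Let $X$ and $Y$ be the numbers of valid and invalid pairs in $\Gamma$. Let $\hat X$ be the number of valid seeds plus $\max(\Lambda_kF_C,C_1)$. Let $\hat Y$ be the number of invalid seeds plus $\max(\Lambda_kF_E,E_1)$. Taking the maxima cannot increase the errors, and it ensures that $\hat X+\hat Y\ge D_1$. For $\hat P=\hat X/(\hat X+\hat Y)$, we obtain

$$|\hat P-P|=\frac{|(\hat X-X)Y-(\hat Y-Y)X|}{(\hat X+\hat Y)(X+Y)}=O(3^{-k}).$$

(b) Take $F$ from Lemma 3. Note that $c_2=F(2)=0$ and $\sum_bc_b=F(0)=0$. Scale $F$ so that $\nu_\ell=c_{\ell+2}/(\ell+1)$ is an integer for every $\ell\ge1$.

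For each $\ell$, create $|\nu_\ell|$ sentences, each with one valid seed followed by $\ell$ pending pairs. Put them in $S^+$ if $\nu_\ell>0$, and in $S^-$ if $\nu_\ell<0$. Let $D_j^\pm$ be the expected yield of $S^\pm$ in step $j$. By Lemma 1,

$$\sum_j(D_j^+-D_j^-)z^j=\frac zw\sum_bc_b\big(1-\Phi_b(w)\big)=-\frac zwF(w).$$

The right side vanishes to order at least $k+1$ at $z=0$, so $D_j^+=D_j^-$ for $j\le k$. Setting $z=1$ shows that the numbers of pending pairs in $S^+$ and $S^-$ differ by $|F(1)|$.

In the first corpus, let the pending pairs of $S^+$ be valid and those of $S^-$ invalid. In the second, exchange these roles. Both corpora satisfy Assumption A, and they have the same $k$-audit. Both have $|\Gamma|=\sum_b|c_b|$. Their precisions therefore differ by $|F(1)|/\sum_b|c_b|=\Omega(3^{-k})$. □

**Remark 3.** Theorem 3 also holds if each sentence advances in step $j$ only with a known probability $\sigma_j>0$, common to all sentences and independent of the past. Here $P$ still denotes the precision of the seeds and pending pairs together. The expected cumulative counts after $j$ steps are then mixtures of the original cumulative counts after $0,\dots,j$ steps. The last of these has weight $\sigma_1\cdots\sigma_j>0$, so the two audits determine each other.

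### 4.5 Other Boundary Distributions

We next replace the uniform boundary by a general one, working in the limit of long lists. A list is now an interval of pending mass, whose last fraction $u$ is invalid. Each step multiplies the pending mass by an independent copy of a variable $V\in[0,1]$. The distribution of $V$ is known, and $\mathbb EV<1$. Let $W_j$ be the product of $j$ copies, with $W_0=1$.

A corpus is a probability distribution $\mu$ of $u\in[0,1]$, with lists weighted by their mass. The invalid mass still pending after $j$ steps is

$$\eta_j=\int\mathbb E\min(u,W_j)\,d\mu(u).$$

The $k$-audit reveals $\eta_0-\eta_j$ for $j\le k$, and we wish to know $\eta_0$. Let $\varepsilon_k$ be the least worst-case error. It is half the supremum of the difference in $\eta_0$ between two corpora with the same audit.

If $V\in\{0,1\}$ almost surely, then $\eta_0-\eta_1=(1-\mathbb EV)\eta_0$, so $\varepsilon_1=0$. Two rounds thus suffice when each step extracts all of a list or none of it. We show that in every other case, no finite number of rounds suffices.

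Suppose that $\Pr[0<V<1]>0$. Let $\varphi(w)=\mathbb EV^w$, and let $\Sigma$ be the closure of $\{\varphi(w):\operatorname{Re}w\ge1\}$. As $\varphi$ is analytic and nonconstant, $\Sigma$ is a connected compact set with nonempty interior. It lies in the disc of radius $\mathbb EV$ about 0. Let $\Psi$ map the unbounded component of its complement conformally onto $\{|\zeta|>1\}$, fixing infinity.

The Bernstein–Walsh inequality [5, §5.5] states that every polynomial $q$ of degree at most $k$ satisfies

$$|q(1)|\le|\Psi(1)|^k\,\|q\|_\Sigma, \tag{15}$$

where $\|q\|_\Sigma=\max_\Sigma|q|$. Suitable polynomials attain this bound up to a factor $e^{o(k)}$.

**Theorem 4.** *In the long-list model, if $\Pr[0<V<1]>0$, then*

$$\lim_{k\to\infty}\varepsilon_k^{1/k}=\frac1{|\Psi(1)|}>0.$$

**Proof.** For a real polynomial $q(\lambda)=\sum_{j=0}^kq_j\lambda^j$ with $q(1)=1$, let

$$b_q(u)=\sum_jq_j\,\mathbb E\min(u,W_j).$$

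These are exactly the differences between $u$ and linear combinations of the audited functions $u-\mathbb E\min(u,W_j)$.

The differences of two probability measures are the signed measures with total mass zero and norm at most 2. By the Hahn–Banach and Riesz theorems, $\varepsilon_k$ is therefore the uniform distance from $u$ to the span of the constants and the audited functions. Equivalently,

$$2\varepsilon_k=\min_q\,(\max b_q-\min b_q). \tag{16}$$

Almost everywhere, $b_q'(u)=\sum_jq_j\Pr[W_j>u]$. Hence, for $\operatorname{Re}w\ge1$,

$$\int_0^1b_q'(u)u^{w-1}\,du=\frac{q(\varphi(w))}{w}. \tag{17}$$

For the upper bound, Plancherel's theorem on the line $\operatorname{Re}w=1$ gives $\int_0^1b_q'(u)^2u\,du\le\|q\|_\Sigma^2/2$. Since $\Sigma$ contains a disc, $\sum_j|q_j|\le L^k\|q\|_\Sigma$ for some $L>1$ depending only on $V$. Use this bound for $u<L^{-k}$ and the Cauchy–Schwarz inequality for larger $u$. We get

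$$2\varepsilon_k\le\int_0^1|b_q'|\,du\le\big(1+\sqrt{k\ln L}\big)\|q\|_\Sigma.$$

Choose $q$ nearly extremal in (15), with $q(1)=1$. It can be taken real, because $\Sigma$ is symmetric about the real axis. This gives $\limsup\varepsilon_k^{1/k}\le1/|\Psi(1)|$.

For the lower bound, take $q$ optimal in (16). If $\operatorname{Re}w>1$, integrating (17) by parts gives

$$|q(\varphi(w))|=\Big|w(w-1)\int_0^1\big(b_q(1)-b_q(u)\big)u^{w-2}\,du\Big|\le\frac{2\varepsilon_k|w(w-1)|}{\operatorname{Re}w-1}.$$

For $n\ge3$, let $\Sigma_n=\varphi(\{\operatorname{Re}w\ge1+1/n,\ |w|\le n\})$, and let $\Psi_n$ be its exterior map. Then $\|q\|_{\Sigma_n}\le2n^2(n+1)\varepsilon_k$. Applying (15) to $\Sigma_n$ gives $\liminf\varepsilon_k^{1/k}\ge1/|\Psi_n(1)|$.

The $\Sigma_n$ are increasing connected compact sets whose union is dense in $\Sigma$. Their exterior domains thus converge to that of $\Sigma$ in the kernel sense. By Carathéodory's kernel theorem [6], the normalized conformal maps converge locally uniformly, so $|\Psi_n(1)|\to|\Psi(1)|$. □

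**Example 2 (Rates).** If $V$ is uniform, then $\varphi(w)=1/(1+w)$, and $\Sigma$ is the disc with diameter $[0,1/2]$. Thus $\Psi(\lambda)=4\lambda-1$, and the rate is $1/3$. If $V$ always equals $1/2$, then $\Sigma$ is the disc of radius $1/2$ about 0, and the rate is $1/2$. If $V$ is a fair coin on $\{0,1\}$, the error is zero.

All three processes halve the expected pending mass in each step. So the halving observed in [1] does not by itself say how predictable the precision is.

## 5 Evaluation

We ran no new experiments, but the measurements in [1, Table 5] allow a comparison. There, $\alpha=0.1082$, $P_1=0.9728$, $P_2=0.9713$, and $P=0.9395$.

The formula for $P$ in [1, Theorem 2] implies $P\ge(\alpha P_1+2P_2)/(\alpha+2)=0.9714$, which exceeds the measured value. The bound $0.9215$ reported in [1] falls below the measurement only because the term $\alpha P_1$ is dropped. Our bound (6) gives $0.838$.

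The measured precision per round also falls from $0.97$ in round 2 to $0.30$ in round 11. This agrees in direction with Remark 2, although a real corpus need not satisfy our assumptions.

## 6 Discussion and Critiques

First, our results concern the probabilistic model of [1], and the audits are exact expectations. The lower bounds only become stronger for being stated with exact audits. For the estimator (8), we have neither optimized the constant nor analyzed the effect of sampling error.

Second, Theorem 3(b) applies to guarantees based on per-round totals, which is the form used in [1]. It can be avoided by recording where errors occur. Suppose that step 1 extracts $U$ pairs from $s$, and let $Z(y)$ be the number of errors among its first $y$ pending pairs. Let $I$ indicate that the boundary pair is invalid. Then

$$Z(U)+(U-1)I=UZ(U)-(U-1)Z(U-1).$$

Averaging over $U=1,\dots,\ell_s$ gives $Z(\ell_s)=m_s$. Under Assumption B, the left side is thus an unbiased estimate of the number of invalid pending pairs. This suggests that an annotator should record the validity of boundary pairs separately.

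## 7 Related Work

The closest work is [1], which analyzes the extractor introduced in [2]. The model and the question of predicting precision from early rounds are due to its authors. We know of no earlier lower bound for that question. Other work on predicting extraction quality includes the quality-aware optimizer of Ipeirotis and Jain [7] and the regression model for seed yield of Kozareva and Hovy [8].

Our problem resembles the prediction of unseen species. There, Good and Toulmin [9] and Efron and Thisted [10] used Euler's transformation to extrapolate a power series, and Orlitsky, Suresh, and Wu [11] found how far prediction is possible. Our use of the Möbius map $B$ follows the same idea.

Lower bounds by matching moments are standard in this area; see Wu and Yang [12]. Polyanskiy and Wu [13] combine duality with complex analysis to obtain minimax rates for several such problems up to logarithmic factors. These works treat binomial and Poisson sampling. Theorem 3 concerns the different family $\Phi_{a,b}$, holds uniformly over all finite list lengths, and is sharp up to a constant factor.

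The Bernoulli representation in Lemma 1 is the classical one for the number of cycles of a random permutation, and (5) is the change of measure to the Ewens distribution [14]. The weights in (14) are the law of a Yule process, and the step leading to (13) is the usual proof of Carlson's inequality. The disc in Example 2 is analogous to the spectrum of the Cesàro operator [15]. Rates of the form $1/|\Psi(1)|$ are familiar from polynomial acceleration of matrix iterations [16].

## 8 Conclusion

We determined the limits of the analysis of semantic bootstrapping in the uniform-boundary model. The logarithmic bound on the number of rounds is essentially optimal. The precision guarantee from two rounds follows a square-root law, and the expected totals of $k+1$ rounds determine the final precision to within $\Theta(3^{-k})$. Finding the optimal error when only a sample of each round is annotated remains open.
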